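# The Likelihood Price of Accuracy in Two-Class Naive Bayes and Tree-Augmented Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid training of Bayesian network classifiers aims at a small error together with a nearly maximal likelihood. We ask how much log-likelihood per sample *any* parameters must give up, in the worst case, to come within $\varepsilon\le 1/100$ of the best error of their structure. We assume two classes, discrete features, and data within Kullback-Leibler divergence $\Delta$ of the structure.

For tree-augmented naive Bayes with fixed $\varepsilon$ and fixed $\Delta\ge540\varepsilon^2$, this price grows in proportion to the number of *twigs*, i.e. inner nodes whose children are all leaves. It can thus be linear in the number of features, although it is zero for $\Delta<\varepsilon^2/2$. For naive Bayes and for chains it is bounded independently of the number of features. With enough features and $\Delta\ge\log(5/\varepsilon)$, it is $\Theta(\Delta/\varepsilon)$ and $\exp(\Theta(\Delta/\varepsilon))$, respectively. We also construct training sets on which one naive Bayes model is nearly optimal in both criteria, while the maximum-likelihood BN-SVM with standard smoothing fails in one of them for all trade-off and margin parameters.

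## 1. Introduction

A probabilistic classifier can be judged generatively, by its likelihood, or discriminatively, by its error. For a correct model the two criteria agree. For a misspecified model they may conflict, and hybrid methods seek a compromise (Bouchard & Triggs, 2004).

Bayesian networks (BNs) admit maximum margin training (Guo et al., 2005). Peharz et al. (2013) regularize this training by the likelihood and call the result the ML-BN-SVM. For naive Bayes (NB) and tree-augmented naive Bayes (TAN; Friedman et al., 1997), they report errors comparable to those of linear SVMs, at an average likelihood of about 91% relative to maximum likelihood (ML). Their theorems concern normalization and uniqueness, and do not say when so little likelihood suffices to pay for accuracy.

Related formulations maximize the likelihood under a constraint on predictive loss (Hughes et al., 2017), or among NB models with a prescribed posterior (Khosravi et al., 2019). The closest guarantees we know bound the excess error of a plug-in classifier by its distance from the data distribution (Garg & Roth, 2001; Ekdahl & Koski, 2006). They identify cases where ML is already accurate. We are not aware of earlier worst-case bounds on the cost of repairing it when it is not.

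In this paper we bound this cost from both sides, for two classes and over all parameter choices. A bounded misspecification keeps it bounded for NB and for chains, however many features there are. For general TAN structures this fails, even on separable data, and the number of twigs determines the order of the cost for every tree. Hence no training method can guarantee a small cost for all TANs on the basis of a constant misspecification. We also show that the ML-BN-SVM can be far from the best trade-off, already for NB.

Section 2 fixes the notation, and Section 3 states the main bounds. Section 4 describes the construction behind the upper bounds. Section 5 presents the examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background and Notation

The class $C$ takes values $\pm1$, and the features $\mathbf Z=(X_1,\dots,X_N)$ have finite state spaces. Logarithms are natural. Throughout, $0<\varepsilon\le1/100$, and $C$ is a parent of every feature in the structure $\mathcal G$. Deleting $C$ leaves the *feature graph*, which has no edges for NB and is a rooted tree for TAN. A *chain* is a TAN whose tree is a directed path.

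We call $\mathcal G$ a *C1-structure* if each feature $X$ has a parent $Y$ with $\mathbf{Pa}(X)\subseteq\mathbf{Pa}(Y)\cup\{Y\}$. This holds whenever the feature graph is a rooted forest.

A *model* $Q$ is a BN on $\mathcal G$ with positive conditional probability tables (CPTs). We write $\log Q(\mathbf x)=\phi(\mathbf x)^T\boldsymbol\omega$, where $\boldsymbol\omega$ lists the logarithms of the CPT entries and $\phi(\mathbf x)$ indicates those used by $\mathbf x=(c,\mathbf z)$. A real vector $\boldsymbol\omega$ is *sub-normalized* if each CPT row sums to at most one. Its *log-margin* is $m(c,\mathbf z)=(\phi(c,\mathbf z)-\phi(-c,\mathbf z))^T\boldsymbol\omega$, written $m_Q$ for a model $Q$.

Given a training set, $\lambda\ge0$ and $\gamma>0$, the ML-BN-SVM minimizes
$$-\mathbf n^T\boldsymbol\omega+\lambda\sum_{\text{samples }\mathbf x}\max\{0,\gamma-m(\mathbf x)\}\tag{1}$$
over sub-normalized vectors. Here $\mathbf n$ is the sum of $\phi$ over the samples, plus a smoothing mass $\alpha$ spread evenly over each CPT. We use two known results for C1-structures.

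**Fact 1** (Wettig et al., 2003; Peharz et al., 2013, Lemma 1). *For each real vector $\boldsymbol\omega$ there is a model $Q$ with the same log-margins. If $\boldsymbol\omega$ is sub-normalized, $Q$ can be chosen such that $\mathrm E_P\log Q\ge \mathrm E_P\,\phi^T\boldsymbol\omega$ for all distributions $P$.*

**Fact 2** (Peharz et al., 2013, Theorem 2). *For $\alpha>0$, the minimizer of (1) is unique and normalized.*

The cited lemma is stated for consistent counts, of which $\mathrm E_P\phi$ is an instance. By Fact 1, any *score* that is a sum of functions of a single feature and its feature parents is the log-odds of some model.

Let $P$ be any distribution of $(C,\mathbf Z)$, for instance an empirical one. Define
$$\mathrm{err}(Q)=P(m_Q\le0),\qquad \Delta(P)=\inf_Q\mathrm{KL}(P\|Q),\qquad \mathrm{loss}(Q)=\mathrm{KL}(P\|Q)-\Delta(P).$$
Thus $\Delta(P)$ is the *misspecification*, and $\mathrm{loss}(Q)$ is the log-likelihood per sample given up relative to ML. Let $\mathrm{err}^*=\min_Q\mathrm{err}(Q)$. We call $P$ *separable* if $\mathrm{err}^*=0$.

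## 3. The Likelihood Price of Accuracy

A model is *accurate* if its error is at most $\mathrm{err}^*+\varepsilon$. The *price of accuracy* and its worst case are
$$\Pi_\varepsilon(P)=\inf_{Q\text{ accurate}}\mathrm{loss}(Q),\qquad \Pi(\mathcal G,\Delta,\varepsilon)=\sup_{P:\ \Delta(P)\le\Delta}\Pi_\varepsilon(P).$$
The supremum includes the choice of finite state spaces. A lower bound on the price applies to every training method, regardless of its running time.

A *twig* of a rooted forest is a node which has children, all of them leaves. A chain has one twig, whereas a tree on $N$ nodes can have $\lfloor (N-1)/2\rfloor$. We abbreviate
$$\kappa(\Delta)=\frac{\Delta+\log(5/\varepsilon)}{\varepsilon}.$$

**Theorem 1.** *Let the feature graph be any rooted forest with $\tau\ge2$ twigs.*

*(a) If $\Delta<\varepsilon^2/2$, then $\Pi(\mathcal G,\Delta,\varepsilon)=0$.*

*(b) If $\Delta\ge540\varepsilon^2$, then*
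$$60\,\varepsilon^2(\tau-10)\ \le\ \Pi(\mathcal G,\Delta,\varepsilon)\ \le\ e^{13\kappa(\Delta)}\,\tau .$$

*(c) There is a separable $P$ with $\Delta(P)\le10\varepsilon$ and $\Pi_\varepsilon(P)\ge(\tau-3)/16$.*

*The lower bounds need only binary features.*

Part (a) is the standard plug-in argument. By part (b), increasing the misspecification by a constant factor changes the price from zero to order $\tau$. In particular, for fixed $\varepsilon$ and $\Delta\ge540\varepsilon^2$, the price is bounded on a family of such forests only if their trees have boundedly many twigs.

Here and below, **for a forest with several trees, $\tau$ denotes the largest number of twigs in a single tree**. With this convention, the condition is also sufficient.

The exponential dependence on $\Delta/\varepsilon$ is necessary already for a single twig.

**Theorem 2.** *For every chain, $\Pi(\mathcal G,\Delta,\varepsilon)\le e^{13\kappa(\Delta)}$. If $N\ge e^{\Delta/(4\varepsilon)}$, then*
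$$\Pi(\mathcal G,\Delta,\varepsilon)\ge\frac{\varepsilon}{150}\,e^{\Delta/(4\varepsilon)}-\Delta-1 .$$

Without edges between the features, the dependence is linear.

**Theorem 3.** *For NB, $\Pi(\mathcal G,\Delta,\varepsilon)\le3\Delta/\varepsilon+2\log(4/\varepsilon)$. If $N\ge\Delta/\varepsilon+1$, then $\Pi(\mathcal G,\Delta,\varepsilon)\ge\Delta/(80\varepsilon)-1$.*

Both lower bounds use separable distributions with at most three states per feature.

## 4. Pooling for Large Networks

The upper bounds start from the observation that ties can be resolved at no cost.

**Lemma 1.** *For a C1-structure, $P(m_Q<0)\le\varepsilon$ implies $\Pi_\varepsilon(P)\le\mathrm{loss}(Q)$.*

It therefore suffices to make a good generative model abstain where it is unreliable. To this end we *pool* some CPT rows, replacing the rows of the two classes by their average. The difficulty is that a row sees only its parents, while reliability depends on the whole sample. We decide by the evidence still to come.

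A *strand* is a sequence of disjoint sets of features $B_1,\dots,B_k$, called *blocks*, such that all members of $B_t$ have the same set $A_t$ of feature parents, and $A_{t+1}\subseteq A_t\cup B_t$. Let $\sigma$ be the least number such that each connected component of the feature graph can be partitioned into at most $\sigma$ strands, ordered so that the first parent set of each strand lies in earlier strands.

For forests, $\sigma\le\max(1,\tau)$. Indeed, the inner nodes of a tree form a subtree whose leaves are the twigs. Partition this subtree into one directed path per twig, the first starting at the root and each later one at a child of an earlier path. The sets of children along a path form a strand. The root is put in front of the first strand as a block of its own.

Fix such a partition and number all blocks consecutively, strand after strand and component after component. The Bhattacharyya distance of two distributions $p,q$ is $-\log\sum\sqrt{pq}$.

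> **Algorithm 1** (Pooling)
>
> **Input:** model $Q$, threshold $\theta\in(0,\infty]$. **Output:** model $Q_\theta$.
>
> 1. For each block $t$ and state $\mathbf h$ of $A_t$, consider $B_t$ together with all later blocks of its strand. Let $\psi_t(\mathbf h)$ be the Bhattacharyya distance between their distributions given $(\mathbf h,C=1)$ and given $(\mathbf h,C=-1)$ under $Q$.
> 2. Whenever $\psi_t(\mathbf h)<\theta$, pool the rows for $\mathbf h$ of every feature in $B_t$.
> 3. Make the class prior uniform.

In the following lemmas, $K=\mathrm{KL}(P\|Q)$, and $D$ is the Bhattacharyya distance between $Q(\mathbf Z|C=1)$ and $Q(\mathbf Z|C=-1)$.

**Lemma 2.** *If $D\ge K/\varepsilon+\log(e/\varepsilon)$, then $\mathrm{err}(Q)\le\varepsilon$.*

**Lemma 3.** *Some $\theta\in\{1,\dots,\lceil4\kappa(K)\rceil\}$ satisfies $P(m_{Q_\theta}<0)\le\varepsilon$.*

**Lemma 4.** *For finite $\theta$, $\mathrm{KL}(P\|Q_\theta)\le K+\log2+\sigma e^{3\theta}(8K+12D)$. For NB, moreover, $\mathrm{KL}(P\|Q_\infty)\le 2K+\log2+2D$.*

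Together they give a bound which is not restricted to forests.

**Theorem 4.** *For every C1-structure in which the binary class is a parent of all features, $\Pi(\mathcal G,\Delta,\varepsilon)\le\sigma e^{13\kappa(\Delta)}$.*

For example, Markov chains of any order have $\sigma=1$.

## 5. Examples

In all examples $C$ is uniform, and features not mentioned are constant. A *$\beta$-copy* of $C$ equals $C$ with probability $(1+\beta)/2$ and $-C$ otherwise, using independent noise. Its mutual information $I(\beta)$ with $C$ satisfies $I(\beta)\ge\beta^2/2$ and $I(1/2)>0.1308$.

The examples force an accurate model to give many such copies a weight of the wrong sign. The next lemma measures the cost.

**Lemma 5.** *Let $V$ be a $\beta$-copy of $C$. Let $g_c(v)>0$ satisfy $g_c(1)+g_c(-1)\le1$ for both $c$, and put $w(g)=\sum_{c,v=\pm1}cv\log g_c(v)$. Then*
$$\mathrm E\log\frac{P(V|C)}{g_C(V)}\ge I(\beta)-\frac\beta4\,w(g).$$

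### 5.1. Trees with Many Twigs

Take a tree with twigs $U_0,\dots,U_n$, where $n=\tau-1\ge1$, and choose a child $V_j$ of each $U_j$. The root and the parents of the twigs are inner nodes but not twigs. Define $P_0$ as follows.

- All inner nodes other than twigs equal a bit $S$, independent of $C$, with $P_0(S=0)=\delta$.
- $U_0=S$. If $U_0=1$, then $V_0=C$; otherwise $V_0=1$.
- If $S=1$, then $U_1=\dots=U_n=1$. Otherwise they are independent Bernoulli$(1/n)$ variables.
- For $j\ge1$, $V_j$ is a $\beta$-copy of $C$ if $U_j=1$; otherwise $V_j=1$.

This distribution factorizes according to $\mathcal G$. We change its conditional distribution given $S=0$ in two ways.

**Example 1.** Let $\delta=1/2$ and $\beta=22\varepsilon$. Given $S=0$, use $\beta$-copies of $-C$ in place of $\beta$-copies of $C$.

**Example 2.** Let $\delta=4\varepsilon$ and $\beta=1/2$. Given $S=0$, draw $J$ uniformly from $\{1,\dots,n\}$, independently of $C$. Only $U_J$ equals one, and $V_J=-C$.

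A sample with $S=0$ contradicts $P_0$ at one twig on average, so the misspecification is small. Taken together, however, these samples constrain rows at all twigs, and each sample with $S=1$ pays for all of those rows.

### 5.2. Chains and Naive Bayes

Let $\delta=4\varepsilon$. In both examples, $V_0=0$ with probability $\delta$, independently of $C$, and $V_0=C$ otherwise.

**Example 3.** The chain begins $V_0\to U_1\to V_1\to\dots\to U_n\to V_n\to U_{n+1}$. If $V_0\ne0$, all $U_j$ equal one and $V_1,\dots,V_n$ are $\frac12$-copies of $C$. If $V_0=0$, draw $J$ uniformly from $\{1,\dots,n\}$, put $U_J=U_{J+1}=1$ and $V_J=-C$, and set the other features to zero.

**Example 4.** The structure is NB. If $V_0\ne0$, then $V_1,\dots,V_n$ are $\frac12$-copies of $C$. If $V_0=0$, they all equal $-C$.

### 5.3. The Trade-off Attained by the ML-BN-SVM

Even when both criteria can be met, the objective (1) may miss this.

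**Theorem 5.** *For every integer $r\ge8$ there is a separable training set for NB with $N=2r^3+1$ ternary features such that:*

*(a) some model has error at most $1/r$ and loss at most $1/r$;*

*(b) for all $\lambda\ge0$, $\gamma>0$ and $0<\alpha\le3$, the ML-BN-SVM has error at least $4/9$ or loss at least $N/25$.*

*Errors and losses refer to the empirical distribution.*

The range of $\alpha$ includes the value $\alpha=1$ used by Peharz et al. (2013). Put $n=r^3$ and $k=4r^2\le n/2$. The features are $V_0$ and two groups $\mathbf U,\mathbf V$ of $n$ features each. For each $c=\pm1$, the training set contains the following samples of class $c$, where $\mathbf e_j$ is the $j$th unit vector.

| Type | $V_0$ | $\mathbf U$ | $\mathbf V$ | Copies |
|---|---|---|---|---|
| 1 | $c$ | $c\mathbf 1$ | $c\mathbf 1$ | $n+r$ |
| 2 | $c$ | $-c\mathbf 1$ | $c\mathbf 1$ | $n-r$ |
| 3 | $0$ | $-c\,\mathbf e_j$ | $\mathbf 0$ | $2$ for each $j$ |
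| 4 | $0$ | $\mathbf 0$ | $-c\mathbf 1$ | $k$ |

## 6. Conclusion

For two classes, the likelihood that accuracy costs depends strongly on the feature graph. In the ranges stated above, its worst case is linear in $\Delta/\varepsilon$ for NB and exponential for long chains. For fixed $\Delta$ and $\varepsilon$, it is proportional to the number of twigs of a tree.

Our upper bounds are existence results: they use an error-minimizing classifier to resolve ties, and the resulting margins may be very small. The constants in the exponents of Theorem 2 do not match. Matching lower bounds beyond forests, and the case of more classes, remain open.

## Appendix

We repeatedly use the Donsker-Varadhan inequality
$$\mathrm E_Pf\le\mathrm{KL}(P\|Q)+\log\mathrm E_Qe^f.\tag{2}$$

*Proof of* **Lemma 1**. Let $\boldsymbol\omega$ represent $Q$, and let $\boldsymbol\omega^*$ represent a model $Q^*$ of error $\mathrm{err}^*$. Since $\boldsymbol\omega^*\le0$, the vector $\boldsymbol\omega+\eta\boldsymbol\omega^*$ is sub-normalized for $\eta>0$. Fact 1 gives a model with log-margin $m_Q+\eta\,m_{Q^*}$ and loss at most $\mathrm{loss}(Q)-\eta\,\mathrm E_P\log Q^*$. For small $\eta$, this model errs only where $m_Q<0$ or $m_{Q^*}\le0$, so it is accurate. Let $\eta\to0$. □

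*Proof of* **Lemma 2**. We have
$$Q(m_Q\le0)\le\mathrm E_Qe^{-m_Q/2}=2\sqrt{Q(C=1)Q(C=-1)}\,e^{-D}\le e^{-D}.$$
Apply (2) to $f=x\mathbb 1(m_Q\le0)$ with $x=K/\varepsilon+1$. This yields $x\,\mathrm{err}(Q)\le K+e^{x-D}\le K+\varepsilon=x\varepsilon$. □

**Notation for Lemmas 3 and 4.** Expectations without a subscript refer to $Q$. Let $\mathcal F_t$ be generated by $C$ and the blocks before $t$. At the realized state of $A_t$, let $q_{t,c}$ be the conditional distribution of $B_t$ for class $c$, and let $\bar q_t$ be the product of the pooled rows. Put
$$\ell_t=\log\frac{q_{t,C}(B_t)}{q_{t,-C}(B_t)},\qquad y_t=\log\frac{q_{t,C}(B_t)}{\bar q_t(B_t)}.$$
Let $d_t$ be the Bhattacharyya distance of $q_{t,1}$ and $q_{t,-1}$, and write $\psi_t$ for the realized value of $\psi_t(\cdot)$. Both are $\mathcal F_t$-measurable. By the definition of a strand,
$$e^{-\psi_t}=\mathrm E\Big[\exp\Big(-\tfrac12\sum_{u\ge t\text{ in the strand of }t}\ell_u\Big)\,\Big|\,\mathcal F_t\Big].\tag{3}$$
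Furthermore,
$$\mathrm E[e^{-\ell_t/2}|\mathcal F_t]=e^{-d_t},\qquad \mathrm E[e^{-3\ell_t/4}|\mathcal F_t]\le e^{-d_t/2},\qquad \mathrm E[e^{y_t}|\mathcal F_t]\le e^{2d_t}.\tag{4}$$
The first relation is the definition of $d_t$. The second follows by Cauchy-Schwarz from $\mathrm E[e^{-\ell_t}|\mathcal F_t]=1$. For the third, the two rows $p,q$ of one feature, with $b=\sum\sqrt{pq}$, satisfy
$$\sum\frac{2p^2}{p+q}=1+\frac12\sum\frac{(p-q)^2}{p+q}\le1+2(1-b)\le b^{-2},$$
and we multiply over the block.

*Proof of* **Lemma 3**. The log-margin of $Q_\theta$ is $S_\theta=\sum_t\mathbb 1(\psi_t\ge\theta)\ell_t$. We first show that, for $s\ge0$,
$$Q\big(S_\theta<0,\ \max_t\psi_t\ge\theta+s\big)\le e^{-s}.\tag{5}$$

Let $\rho$ be the first block with $\psi_\rho\ge\theta+s$, and let $H$ be the event that it exists. Let $\rho'$ be the first later block of the same strand with $\psi_{\rho'}<\theta$. If there is none, let $\rho'$ be the position just after the strand.

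By (3), $\exp(-\frac12\sum_{\rho\le u<t}\ell_u-\psi_t)$ is a martingale along the strand, provided $\psi$ is read as zero just after its end. Optional stopping gives, on $H$,
$$\mathrm E\Big[\exp\Big(-\tfrac12\sum_{\rho\le u<\rho'}\ell_u\Big)\Big|\mathcal F_\rho\Big]\le e^{\theta-\psi_\rho}\le e^{-s}.$$
By (4), $M_t=\exp(-\frac12\sum_{u<t}\mathbb 1(\psi_u\ge\theta)\ell_u)$ is a supermartingale starting at one. All blocks $u$ with $\rho\le u<\rho'$ have $\psi_u\ge\theta$. Hence
$$\mathrm E[e^{-S_\theta/2}\mathbb 1_H]\le\mathrm E[M_{\rho'}\mathbb 1_H]\le e^{-s}\,\mathrm E[M_\rho\mathbb 1_H]\le e^{-s},$$
which proves (5).

Now let $L=\lceil4\kappa(K)\rceil$, and let $W$ count the thresholds $\theta\in\{1,\dots,L\}$ with $S_\theta<0$. Suppose $W\ge j\ge1$, and let $\theta$ be the smallest such threshold. Then $S_{\theta'}\ne0$ for some $\theta'\ge\theta+j-1$, so $\max_t\psi_t\ge\theta+j-1$. By (5) and a union bound, $Q(W\ge j)\le Le^{1-j}$. Consequently,
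$$\mathrm Ee^{W/2}\le1+\sum_{j\ge1}(e^{j/2}-e^{(j-1)/2})Le^{1-j}=1+\sqrt e\,L\le3L.$$
From $\log x\le x-1$ with $x=\varepsilon L/4$, we get $\log(3L)\le\varepsilon L/4+\log(5/\varepsilon)$. Thus (2) gives
$$\sum_{\theta=1}^LP(S_\theta<0)=\mathrm E_PW\le2K+2\log(3L)\le2\varepsilon\kappa(K)+\varepsilon L/2\le\varepsilon L.$$
Some term of the sum is at most $\varepsilon$. □

We need an auxiliary statement, whose second inequality is a discrete form of the lemma of Khas'minskii (1959).

**Lemma 6.** *Let $r_t\ge0$ be a finite adapted sequence with sum $R$. Suppose that $\mathrm E[\sum_{u\ge t}r_u|\mathcal F_t]\le\mu$ for all $t$. Then, for $a\ge0$ with $a\mu<1$,*
$$\mathrm ER\le(1+\mu)(1-\mathrm Ee^{-R}),\qquad \mathrm Ee^{aR}\le1+\frac{a\,\mathrm ER}{1-a\mu}.$$

*Proof.* Write $R_t=\sum_{u\le t}r_u$. Then
$$R=\int_0^Re^{-x}(1+R-x)\,dx\le\sum_t(e^{-R_{t-1}}-e^{-R_t})\Big(1+\sum_{u\ge t}r_u\Big).$$
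The first factor of each term is $\mathcal F_t$-measurable. Conditioning and telescoping give the first claim.

Next, $R^j\le j!\sum_{t_1\le\dots\le t_j}r_{t_1}\cdots r_{t_j}$. Conditioning successively at $t_{j-1},\dots,t_1$ gives $\mathrm ER^j\le j!\,\mu^{j-1}\mathrm ER$. Summing the exponential series gives the second claim. □

*Proof of* **Lemma 4**. Put $Y=\sum_t\mathbb 1(\psi_t<\theta)y_t$. Making the prior uniform costs at most $\log 2$, so
$$\mathrm{KL}(P\|Q_\theta)\le K+\log2+\mathrm E_PY.\tag{6}$$
For NB, the $d_t$ are constants with sum $D$. Then (4) gives $\mathrm Ee^Y\le e^{2D}$, and (2) proves the second claim.

In general, put $r_t=\mathbb 1(\psi_t<\theta)d_t$ and $R=\sum_tr_t$. For an interval $T$ of blocks starting at $t$, let $\ell_T,d_T,r_T$ denote sums over $T$. By (4), $\mathrm E[e^{-3\ell_T/4+d_T/2}|\mathcal F_t]\le1$. Apply Hölder's inequality to
$$e^{-\ell_T/2}=(e^{-3\ell_T/4+d_T/2})^{2/3}(e^{-d_T})^{1/3}.$$
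Since $r_T\le d_T$, we obtain
$$\mathrm E[e^{-r_T}|\mathcal F_t]\ge\mathrm E[e^{-\ell_T/2}|\mathcal F_t]^3.\tag{7}$$

*One strand.* Let $\mu$ be the largest value of $\mathrm E[r_T|\mathcal F_t]$ over the blocks $t$ of the strand and the atoms of $\mathcal F_t$, where $T$ runs from $t$ to the end of the strand. Suppose $\mu>0$, and take the last $t$ at which it is attained.

On a maximizing atom we have $r_t>0$, since otherwise $\mu$ would be an average of values at $t+1$. Hence $\psi_t<\theta$ there. Apply Lemma 6 conditionally on this atom. With (7) and (3), it gives $\mu\le(1+\mu)(1-e^{-3\theta})$. Therefore $\mu\le e^{3\theta}-1$.

*One component.* Let $T$ consist of all blocks of a component, starting at $t$. Let $D_T$ be the Bhattacharyya distance of its two class-conditional distributions. The component has at most $\sigma$ strands, so Lemma 6 applies with $\mu=\Lambda-1$, where $\Lambda=\sigma e^{3\theta}$. Using (7), and then $a=1/(2\Lambda)$, we find
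$$\mathrm E[r_T|\mathcal F_t]\le\Lambda(1-e^{-3D_T})\le3\Lambda D_T,\qquad \mathrm E[e^{r_T/(2\Lambda)}|\mathcal F_t]\le1+3D_T.$$

*All components.* The distances $D_T$ sum to $D$, so $\mathrm Ee^{R/(2\Lambda)}\le e^{3D}$. By (4) and Jensen's inequality, $\mathrm E[e^{y_t/(4\Lambda)}|\mathcal F_t]\le e^{d_t/(2\Lambda)}$. It follows that $\mathrm Ee^{Y/(4\Lambda)-R/(2\Lambda)}\le1$. Cauchy-Schwarz now gives $\mathrm Ee^{Y/(8\Lambda)}\le e^{3D/2}$. By (2), $\mathrm E_PY\le\Lambda(8K+12D)$, and (6) completes the proof. □

*Proof of* **Theorem 4**. Take any model $Q$, and write $\kappa=\kappa(K)>600$. If Lemma 2 applies, then $\Pi_\varepsilon(P)\le K-\Delta(P)$. Otherwise both $D$ and $K$ are at most $\kappa$. Lemmas 1, 3 and 4 then give
$$\Pi_\varepsilon(P)\le K-\Delta(P)+\log2+20\kappa\sigma e^{12\kappa+3}\le K-\Delta(P)+\sigma e^{13\kappa}.$$
Let $K\to\Delta(P)$. □

*Proof of* **Lemma 5**. We have $P(c,v)=(1+\beta cv)/4$ and $g_c(1)g_c(-1)\le1/4$. Therefore
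$$-\mathrm E\log g_C(V)=-\tfrac14\sum_{c,v}\log g_c(v)-\tfrac\beta4w(g)\ge\log2-\tfrac\beta4w(g).$$
Subtract the conditional entropy of $V$ given $C$, which is $\log2-I(\beta)$. □

The lower bounds use the chain rule, taken in a topological order with $X_0=C$:
$$\mathrm{KL}(P\|Q)=\sum_i\mathrm E_P\,\mathrm{KL}\big(P(X_i|X_0,\dots,X_{i-1})\,\|\,Q(X_i|\mathbf{Pa}(X_i))\big).\tag{8}$$
The integrands are nonnegative, so we may drop terms and restrict a term to an event determined by earlier variables. Also, by continuity, $\Delta(P)\le\mathrm{KL}(P\|P_0)$ for every $P_0$ that factorizes according to $\mathcal G$, even if it has zero entries.

*Proof of* **Theorem 1**. For (a), choose $Q$ with $\mathrm{KL}(P\|Q)<\varepsilon^2/2$. After a small change of the class prior, it has no ties. By the plug-in bound (Devroye et al., 1996, Theorem 2.2) and Pinsker's inequality, its error exceeds the Bayes error by at most
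$$2\,\mathrm E_P\big|P(C=1|\mathbf Z)-Q(C=1|\mathbf Z)\big|\le\sqrt{2\,\mathrm{KL}(P\|Q)}<\varepsilon.$$
Such models have arbitrarily small loss. The upper bound in (b) follows from Theorem 4 and $\sigma\le\tau$.

*Misspecification.* In Example 1, the expected number of $j$ with $U_j=1$, given $S=0$, is one. Since $\beta\le0.22$,
$$\mathrm{KL}(P\|P_0)=\frac\beta2\log\frac{1+\beta}{1-\beta}\le1.1\beta^2\le540\varepsilon^2.$$
In Example 2, the bound $(1-1/n)^{n-1}\ge1/e$ gives $\mathrm{KL}(P\|P_0)\le\delta(1+\log4)\le10\varepsilon$.

*Best error.* In both examples, the sign of the score
$$(n+1)U_0V_0-\sum_{j\ge1}U_jV_j+\tfrac12$$
is a Bayes rule. Hence $\mathrm{err}^*$ is the Bayes error, which is zero in Example 2.

*Forced signs.* Let $Q$ be accurate. For $j\ge1$, put $w_j=w(g)$, where $g_c(v)=Q(V_j=v|U_j=1,C=c)$. Consider the two points with $S=0$, only $U_j$ equal to one, and $V_j=-C$. Their feature vectors differ only in the leaf $V_j$, so their log-margins sum to $-w_j$.

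If $w_j\ge0$, one of these points is an error. In Example 1, its feature vector has probability at least $1/(4en)$, and the error exceeds the Bayes error there by at least $\beta/(4en)\ge2\varepsilon/n$. In Example 2, the excess is at least $\delta/(2n)=2\varepsilon/n$. Different $j$ concern different feature vectors. Thus $w_j<0$ for at least $n/2$ indices.

*Cost.* In (8), keep the terms of these $V_j$ and restrict them to $S=1$. Lemma 5 gives
$$\mathrm{KL}(P\|Q)\ge(1-\delta)\,\frac n2\,I(\beta).\tag{9}$$
In Example 1, the loss is at least $\beta^2(n/8-1.1)=60.5\,\varepsilon^2(\tau-9.8)$. Since losses are nonnegative, (b) follows. In Example 2, $\delta\le0.04$, so (9) is at least $n/16$. The loss is then at least $n/16-10\varepsilon\ge(\tau-3)/16$. □

*Proof of* **Theorem 2**. The upper bound is Theorem 4 with $\sigma=1$. For the lower bound, use Example 3 with $n=\lfloor\delta e^{\Delta/\delta-3.5}\rfloor$. The claim is trivial if $n=0$. Otherwise $2n+2\le N$, so the example fits into the chain.

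Define a chain distribution $P_0$ with the same law of $(C,V_0)$ and the following transitions:

- $U_j=1$ if $V_{j-1}\ne0$. Otherwise $U_j$ is Bernoulli$(1/n)$.
- $V_j=0$ if $U_j=0$. If $U_j=1$, then $V_j=0$ with probability $\eta=\delta/n$, and otherwise $V_j$ is a $\frac12$-copy of $C$.

The event $V_0\ne0$ contributes $-(1-\delta)n\log(1-\eta)\le\delta$ to $\mathrm{KL}(P\|P_0)$. Given $C$ and $V_0=0$, each possible sample has probability $1/n$ under $P$, and at least $\eta(1-\eta)/(4en)$ under $P_0$. Hence
$$\Delta(P)\le\delta+\delta\log\frac{4e}{\eta(1-\eta)}\le\delta\big(3.5+\log(n/\delta)\big)\le\Delta.$$

The score $(n+1)V_0-\sum_{j\ge1}V_j$ separates $P$. For an accurate $Q$, put $w_j=w(g)$, where now
$$g_c(v)=Q(V_j=v|U_j=1,C=c)\,Q(U_{j+1}=1|V_j=v,C=c).$$
The two points with $J=j$ have mass $2\varepsilon/n$ each, and their log-margins sum to $-w_j$. Again $w_j<0$ for at least $n/2$ indices.

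For each such index, keep the terms of $V_j$ and $U_{j+1}$ in (8), restricted to $V_0\ne0$. By Lemma 5, they sum to at least $(1-\delta)I(1/2)$. Thus (9) holds with $\beta=1/2$, and the loss is at least $n/16-\Delta$. The claim follows from $4e^{-3.5}/16>1/150$. □

*Proof of* **Theorem 3**. Take any model $Q$. Either Lemma 2 shows that it is accurate, or $D<K/\varepsilon+\log(e/\varepsilon)$. In the second case, apply Lemmas 1 and 4 to $Q_\infty$, whose log-margin is zero. In both cases,
$$\Pi_\varepsilon(P)\le K-\Delta(P)+3K/\varepsilon+2\log(4/\varepsilon).$$
Letting $K\to\Delta(P)$ proves the upper bound.

For the lower bound, use Example 4 with $n=\lfloor\Delta/(\delta\log4)\rfloor$. We may assume $n\ge1$. Comparing $P$ with the distribution in which $V_1,\dots,V_n$ are always $\frac12$-copies gives $\Delta(P)\le\delta n\log4\le\Delta$. The score $(n+1)V_0-\sum_{j\ge1}V_j$ separates $P$.

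The two points with $V_0=0$ have mass $2\varepsilon$ each, so an accurate $Q$ classifies both correctly. Their log-margins sum to $-\sum_jw_j$, where $w_j=w(g)$ for $g_c(v)=Q(V_j=v|C=c)$. Hence $\sum_jw_j<0$. By (8) and Lemma 5, $\mathrm{KL}(P\|Q)\ge(1-\delta)nI(1/2)$. The loss is therefore at least
$$n\big((1-\delta)I(1/2)-\delta\log4\big)\ge0.07n\ge\Delta/(80\varepsilon)-1.\qquad\square$$

*Proof of* **Theorem 5**. There are $M=2(4n+k)$ samples, and the score $(2n+1)V_0-\mathbf 1^T\mathbf U-\mathbf 1^T\mathbf V$ separates them.

*Reduction by symmetry.* Problem (1) is invariant under permutations within $\mathbf U$ and within $\mathbf V$, and under negating all variables. By Fact 2, its solution shares these symmetries. So the class prior is uniform, and the CPTs of $V_0$, $\mathbf U$ and $\mathbf V$, indexed by $i=0,1,2$, have the form
$$Q(0|c)=p_i,\qquad Q(v|c)=\frac{1-p_i}{1+e^{-cvx_i}}\quad(v=\pm1).$$
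The log-margin is $c\,(x_0V_0+x_1\mathbf 1^T\mathbf U+x_2\mathbf 1^T\mathbf V)$.

For fixed $p_i$, the likelihood term is $f_0(x_0)+nf_1(x_1)+nf_2(x_2)$ plus a constant, where
$$f_i(x)=(a_i+\tfrac\alpha3)\log(1+e^{-x})+(b_i+\tfrac\alpha3)\log(1+e^x).$$
Here $a_i$ and $b_i$ count the samples in which one feature of group $i$ equals $c$ and $-c$, respectively:
$$(a_0,b_0)=(4n,0),\qquad(a_1,b_1)=(2n+2r,\ 2n-2r+4),\qquad(a_2,b_2)=(4n,2k).$$

*Part (a).* The unsmoothed ML parameters have the same form, with $x_0=\infty$ and $x_2>0$. Bounding the KL divergence by the $\chi^2$-divergence shows that setting $x_1=0$ loses at most
$$\frac{n(a_1-b_1)^2}{(a_1+b_1)M}\le\frac{16r^2n}{4n\cdot8n}=\frac1{2r}.$$
Now take $x_0$ large but finite, and $x_1$ slightly negative. The loss stays below $1/r$. Only type 4 is misclassified, and its mass is $k/(4n+k)\le1/r$.

*Part (b).* The subgradient conditions in $(x_0,x_1,x_2)$ provide hinge multipliers $\mu_1,\dots,\mu_4\ge0$, one for each type, with
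$$f_0'(x_0)=\mu_1+\mu_2,\qquad f_1'(x_1)=\mu_1-\mu_2-\mu_3/n,\qquad f_2'(x_2)=\mu_1+\mu_2-\mu_4.$$
They satisfy $\mu_3\le4n\lambda$, and $\mu_4=2k\lambda$ whenever $-nx_2<\gamma$. Since $f_0'<\alpha/3\le1$, we have $\mu_1+\mu_2\le1$.

Suppose that $x_1<0$ and $x_2\ge0$. Then $f_1'(x_1)<f_1'(0)=2-2r$, so $4\lambda>2r-3\ge r$. It follows that $\mu_4=2k\lambda>2n$, and hence $f_2'(x_2)<1-2n$. This contradicts $f_2'(x_2)\ge f_2'(0)=k-2n$.

Thus $x_1\ge0$ or $x_2<0$. In the first case all samples of type 3 are errors, and their mass is $2n/(4n+k)\ge4/9$.

In the second case, we use that the loss is the sum, over all CPTs, of the expected KL divergence between the empirical row and the model row. Each feature in $\mathbf V$ is nonzero with probability at least $1/2$. Given this, it equals the class with probability at least $4/5$ in the data, and less than $1/2$ in the model. The divergence between Bernoulli distributions with parameters $4/5$ and $1/2$ exceeds $0.192$. Hence the loss is at least $0.096n\ge N/25$. □
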